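\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbf{1}}

\begin{document}
\title{A R\'enyi conditional quantum mutual information for orders between one and two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let Alice hold system $A$ of a finite-dimensional state $\rho_{ABE}$, let Bob
hold $BE$, and let $E$ be exposed to an eavesdropper. The conditional quantum
mutual information $I(A;B|E)$ is the best rate at which this state serves as a
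one-time pad. From the two requirements on such a pad, secrecy and reliability,
we construct a single-letter R\'enyi version of $I(A;B|E)$ for each order
$1<\alpha\leq2$. We prove that it is additive, does not increase under channels
on $A$ or on $B$, is non-decreasing in $\alpha$, and tends to $I(A;B|E)$ as
$\alpha\to1$. It is also symmetric in $A$ and $B$, self-dual, and zero exactly on
quantum Markov chains. For classical states it equals the R\'enyi divergence to
the set of Markov chains. To our knowledge, R\'enyi families with the first four
properties were previously known only for orders at most one. Our family gives a
finite-blocklength converse for the conditional one-time pad with two-way
communication, and a R\'enyi squashed entanglement that is monotone under
finite-round LOCC. We do not show that it determines an exact exponent.
\end{abstract}
\maketitle

\textit{Introduction}---We construct a R\'enyi version of the conditional quantum
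mutual information (CQMI) for orders $1<\alpha\leq2$, and we prove that it has
the main structural properties of the CQMI. All systems are finite-dimensional,
and all logarithms are natural. If $\psi_{ABEF}$ purifies $\rho_{ABE}$, then the
CQMI can be written in terms of conditional entropies in two ways:
\begin{align}
I(A;B|E)_\rho&=H(A|E)_\psi+H(A|F)_\psi\label{eq:Aform}\\
&=H(B|E)_\psi+H(B|F)_\psi.\label{eq:Bform}
\end{align}
It governs state redistribution \cite{DY08}, squashed entanglement \cite{CW04},
and approximate recovery \cite{FR15}. Sharma, Wakakuwa, and Wilde \cite{SWW}
showed that it is also the capacity of the conditional one-time pad. In that
task, Alice turns her $A$ systems into a quantum ciphertext, which must reveal
her message to a holder of $BE$ and hide it from a holder of $E$. They ended by
suggesting that the task could help in the search for a refined CQMI. The present
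paper takes up that suggestion.

A R\'enyi CQMI is expected to be additive, to satisfy data processing on both $A$
and $B$, to be monotone in its order, and to converge to the CQMI. Berta,
Seshadreesan, and Wilde \cite{BSW15} introduced Petz and sandwiched candidates.
They proved data processing on one of the two systems, and left open both the
other system and monotonicity in the order; see the review \cite{review}. Two
recent works address orders at most one. The log-Euclidean quantity of Rubboli,
Arqand, and Wilde \cite{RAW26} has the four properties for $\alpha\in[0,1]$.
George, Berta, and Tomamichel \cite{GBT26} found an additive and self-dual family
with data processing for $\alpha\in[1/2,1]$, which determines the strong converse
exponent of an assisted form of state redistribution. Strong converses for
extracting a resource such as secrecy call for orders above one, and we know of
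no earlier family with the four properties in that range.

The idea behind our definition can be read from \eqref{eq:Aform}. The term
$H(A|E)$ counts what Alice can hide from Eve. The term $H(A|F)=-H(A|BE)$
subtracts what she must disclose so that Bob can decode. Replacing each term by a
R\'enyi entropy gives an expression of the kind used by Leditzky, Wilde, and
Datta \cite{LWD16}. The two R\'enyi entropies may then be dominated by different
atypical parts of the state, although a pad has to be secret and reliable at the
same time. We therefore apply a filter on $E$ and $F$ in the first term, apply
the inverse filter in the second, and minimize. At the minimum, the two atypical
parts have the same marginal on $E$ and the same marginal on $F$. This restores
the equality of \eqref{eq:Aform} and \eqref{eq:Bform} at the R\'enyi level. The
first form then gives data processing on $B$, and the second gives it on $A$.

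Several ingredients have precedents. A pair of mutually inverse filters appears
in Alberti's formula for the fidelity \cite{Alberti}. The convexity that makes a
stationary filter optimal is that of Kempf and Ness \cite{KN79}, and additivity
was derived from a fixed-point equation in \cite{HT16}. For orders above one,
Cheng, Hirche, and Tomamichel \cite{CHT26} combine reliability and secrecy in an
additive R\'enyi private information, defined when the sender's system is
classical. Lami \cite{Lami26} uses a R\'enyi converse functional, not claimed to
be an entanglement monotone, to bound PPT distillation by squashed entanglement.

Below we give the definition and the main theorem, sketch the central step of the
proof, and turn to consequences. Complete proofs are in the supplementary
material.

\textit{R\'enyi conditional quantum mutual information}---Fix $\alpha\in(1,2]$
and set
\begin{equation}
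s\equiv\frac{\alpha-1}{\alpha},\qquad
\beta\equiv\frac{1}{1+2s},\qquad p\equiv2\beta.\label{eq:params}
\end{equation}
Thus $0<s\leq1/2$, $1/2\leq\beta<1$, and $1/p=1/2+s$. For a vector $v$ in $ABEF$,
not necessarily normalized, let $\|v\|_{AE}$ be the $\ell_p$ norm of its Schmidt
coefficients across the cut $AE|BF$. Define
\begin{equation}
N_{A|E}(v)\equiv\max_{\sigma_E}\|\sigma_E^{s}v\|_{AE}
=\|v\|\,e^{sH_\beta(A|E)_v}.\label{eq:N}
\end{equation}
The maximum is over states, $\|v\|$ is the Hilbert space norm, and $H_\beta$ is
the optimized sandwiched conditional entropy \cite{MDSFT13,WWY14} of $v/\|v\|$.
The same notation applies to other choices of systems. A \textit{filter} is an
operator $g=x_E\otimes y_F$ with $x$ and $y$ positive definite.

\begin{definition}\label{def:main}
For a state $\rho_{ABE}$ with purification $\psi_{ABEF}$, let
\begin{equation}
I_\alpha(A;B|E)_\rho\equiv\frac1s\ln\inf_{g}
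N_{A|E}(g\psi)\,N_{A|F}(g^{-1}\psi),\label{eq:def}
\end{equation}
where the infimum is over filters.
\end{definition}

The value does not depend on the purification, and it is unchanged by isometries
on $A$, $B$, or $E$.

\begin{theorem}\label{thm:main}
For $1<\alpha\leq2$ and finite-dimensional states, the following hold.
\begin{enumerate}
\item[(i)] $I_\alpha(A;B|E)$ is non-decreasing in $\alpha$ and tends to
$I(A;B|E)$ as $\alpha\to1$.
\item[(ii)] For all $\rho_{ABE}$ and $\rho'_{A'B'E'}$,
\begin{multline*}
I_\alpha(AA';BB'|EE')_{\rho\otimes\rho'}\\
=I_\alpha(A;B|E)_\rho+I_\alpha(A';B'|E')_{\rho'}.
\end{multline*}
\item[(iii)] For every pure state on $ABEF$,
\[
I_\alpha(A;B|E)=I_\alpha(B;A|E)=I_\alpha(A;B|F).
\]
\item[(iv)] $I_\alpha(A;B|E)$ does not increase under channels on $A$ or on $B$.
Moreover, for every $\rho_{ABGE}$,
\[
I_\alpha(A;B|EG)\leq I_\alpha(A;BG|E).
\]
\item[(v)] If $\rho=\sum_zP_z\,\rho^z_{ABE}\otimes\ket z\bra z_Z$, then
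\[
e^{sI_\alpha(A;B|EZ)_\rho}=\sum_zP_z\,e^{sI_\alpha(A;B|E)_{\rho^z}}.
\]
\item[(vi)] For a probability distribution $P_{XYZ}$,
\[
I_\alpha(X;Y|Z)=\min_{q}D_\alpha(P\,\|\,q_Z\,q_{X|Z}\,q_{Y|Z}),
\]
where $D_\alpha$ is the R\'enyi divergence.
\item[(vii)] $0\leq I_\alpha(A;B|E)\leq2\ln\min\{|A|,|B|\}$, and
$I_\alpha(A;B|E)=0$ if and only if $I(A;B|E)=0$. If $\rho_{AB}$ is pure, then
$I_\alpha(A;B|E)=2H_\beta(A)$.
\end{enumerate}
\end{theorem}

Part (vi) is the reason for calling $\alpha$ the order. Classical quantities of
this type arise in composite hypothesis testing \cite{TH18,LP19}.

\textit{Additivity and symmetry}---The two properties that are not visible in
\eqref{eq:def} are additivity and the symmetry between Alice and Bob. We sketch
why they hold. The \textit{tilt} of a nonzero vector across a cut is the unit
vector obtained by raising its Schmidt coefficients to the power $\beta$ and
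normalizing.

Suppose that $g$ attains the infimum, and that $\sigma_E$ and $\tau_F$ attain the
maxima in the two factors. Put
\begin{equation}
v_1=\sigma^sg\psi,\qquad v_2=\tau^sg^{-1}\psi.
\end{equation}
Then $v_k=(a_k\otimes b_k)\psi$ for operators $a_k$ on $E$ and $b_k$ on $F$ with
\begin{equation}
a_1a_2^\dagger=\sigma^s,\qquad b_1b_2^\dagger=\tau^s.\label{eq:balance}
\end{equation}
Stationarity in $g$, $\sigma$, and $\tau$ says that the tilt of $v_1$ across
$AE|BF$ and the tilt of $v_2$ across $AF|BE$ both have marginals $\sigma$ on $E$
and $\tau$ on $F$. We call any solution of these conditions a \textit{balancing}
of $\psi$. By convexity in the filter and concavity in $\sigma$ and $\tau$, every
balancing gives the exact value
\begin{equation}
e^{sI_\alpha(A;B|E)}=\|v_1\|_{AE}\,\|v_2\|_{AF}.\label{eq:value}
\end{equation}

Exchanging $A$ and $B$ only exchanges the two cuts. It therefore carries
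balancings to balancings and preserves \eqref{eq:value}, which proves symmetry. A
tensor product of balancings is a balancing, which proves additivity. Balancings
exist whenever $\psi_{AEF}$ has full rank, and a limiting argument covers the
remaining states.

\textit{Conditional one-time pad with two-way communication}---Theorem~\ref{thm:main}
makes $I_\alpha$ a monotone for operations of the kind considered in Wakakuwa's
resource theory of non-Markovianity \cite{W17}. Let Alice and Bob start from
$\rho_{ABE}^{\otimes n}$, with $A^n$ and $B^n$ private and $E^n$ exposed. Alice
draws one of $M$ messages uniformly and keeps it in a classical register
$\hat M$. The parties then take finitely many steps. In each step, one of them
\begin{enumerate}
\item applies a channel to their private systems, or
\item exposes one of their private systems, or
\item announces a classical value, so that the other party receives a copy and a
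further copy is exposed.
\end{enumerate}
Let $\omega_{\hat MB'E'}$ be the final state, where $B'$ is Bob's private system
and $E'$ is everything exposed. The protocol is $\varepsilon$-reliable if a
measurement of $B'E'$ returns the message with average probability at least
$1-\varepsilon$. It is $\delta$-secret if, for some state $\kappa_{E'}$,
\begin{equation}
\left\|\sqrt{\omega_{\hat ME'}}\sqrt{\pi_{\hat M}\otimes\kappa_{E'}}\right\|_1^2
\geq1-\delta,\label{eq:secret}
\end{equation}
where $\pi$ is maximally mixed. The protocols of \cite{SWW} consist of one step
of the first kind and one of the second, both by Alice. Security $\delta'$ in
normalized trace distance implies \eqref{eq:secret} with $\delta=2\delta'$.

\begin{theorem}\label{thm:pad}
For $1<\alpha\leq2$, every such protocol with $\varepsilon+\delta<1$ satisfies
\begin{equation}
\ln M\leq nI_\alpha(A;B|E)_\rho
+\frac{\alpha}{\alpha-1}\ln\frac{3}{(1-\varepsilon-\delta)^2}.
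\end{equation}
\end{theorem}

At any fixed rate above $I(A;B|E)_\rho$, we may take $\alpha$ close to one and
conclude that $1-\varepsilon-\delta$ is at most exponentially small in $n$. The
condition $\varepsilon+\delta<1$ is needed, because Alice can choose at random
between sending the message in the clear and sending nothing. The same threshold
appears in classical key agreement \cite{HTW16}.

\textit{Further consequences}---R\'enyi versions of squashed entanglement were
proposed in \cite{SBW15}, where their monotonicity rested on the conjectured data
processing of a R\'enyi CQMI. With Definition~\ref{def:main} in its place, no
conjecture is needed.

\begin{corollary}\label{cor:sq}
For $1<\alpha\leq2$, let $E_\alpha(\rho_{AB})\equiv\frac12\inf I_\alpha(A;B|E)$,
where the infimum is over finite-dimensional extensions. Then $E_\alpha$ does not
increase under finite-round LOCC, is subadditive on tensor products, vanishes
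exactly on separable states, and equals $H_\beta(A)$ on pure states. It tends to
the squashed entanglement as $\alpha\to1$.
\end{corollary}

One familiar property of the CQMI is missing from Theorem~\ref{thm:main}.
Discarding one qubit of $A$ lowers the CQMI by at most $2\ln2$, but it can lower
$I_\alpha$ by an unbounded amount. Proposition~\ref{prop:lock} in the
supplementary material shows that this is forced. It happens for every self-dual
quantity that obeys data processing and the rule in (v), and that lies between
the CQMI and $H_{1/2}(A|E)+H_{1/2}(A|F)$.

\textit{Conclusion}---Coupling the secrecy and reliability terms of the
conditional one-time pad through inverse filters yields a R\'enyi CQMI for
$1<\alpha\leq2$. It is additive, symmetric, self-dual, and monotone both under
local channels and in its order. Two questions remain open. Our proof stops at
$\alpha=2$, where $\beta$ reaches the end of the data-processing range of the
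sandwiched entropies. And, in contrast with \cite{GBT26}, our operational result
is a converse only: we do not know a task whose exact exponent is given by
$I_\alpha$ for all states.

\onecolumngrid
\appendix
\vspace{0.4in}
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Preliminaries}

\subsection{Notation and known results}

The parameters $s$, $\beta$, and $p$ are those of \eqref{eq:params}. For a vector
$v$, we write $v_X$ for the marginal of $\ket v\bra v$ on $X$. Entropies with
subscript $v$ refer to $v/\|v\|$. For an operator $c$, we write $\|c\|_r$ for its
Schatten norm. In this notation,
\begin{equation}
\|v\|_{AE}=\|v\|_{BF}=\bigl(\tr v_{AE}^\beta\bigr)^{1/p}
\end{equation}
is the Schatten $p$-norm of $v$, regarded as a matrix from $BF$ to $AE$.

The sandwiched divergence and conditional entropy are \cite{MDSFT13,WWY14}
\begin{equation}
D_\gamma(\rho\|\sigma)=\frac1{\gamma-1}\ln\tr\Bigl(\sigma^{\frac{1-\gamma}{2\gamma}}
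\rho\,\sigma^{\frac{1-\gamma}{2\gamma}}\Bigr)^{\gamma},\qquad
H_\gamma(A|E)_\rho=-\min_{\sigma_E}D_\gamma(\rho_{AE}\|\id_A\otimes\sigma_E),
\end{equation}
with the usual support conventions and with limits at $\gamma=1,\infty$. Since
$(1-\beta)/2\beta=s$, the two expressions in \eqref{eq:N} agree. We use the
following published facts.
\begin{enumerate}
\item[(F1)] $H_\gamma(A|E)$ is non-increasing in $\gamma\in[1/2,\infty]$, tends to
$H(A|E)$ as $\gamma\to1$, and is at most $\ln|A|$ \cite{MDSFT13}.
\item[(F2)] For $\gamma\in[1/2,\infty]$, $D_\gamma$ does not increase under
channels. In particular, $H_\gamma(A|EG)\leq H_\gamma(A|E)$ \cite{FL13}.
\item[(F3)] For a pure state on $AXY$ and $1/\beta+1/\gamma=2$, one has
$H_\beta(A|X)=-H_\gamma(A|Y)$ \cite{MDSFT13,Beigi13}.
\item[(F4)] Let $f$ be a matrix-valued function that is bounded and continuous on
the strip $0\leq\operatorname{Re}z\leq1$ and analytic inside it. If
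$p_0,p_1\geq1$, $0<\theta<1$, and $1/p_\theta=(1-\theta)/p_0+\theta/p_1$, then
\[
\|f(\theta)\|_{p_\theta}\leq\sup_{u\in\mathbb R}\|f(iu)\|_{p_0}^{1-\theta}\,
\sup_{u\in\mathbb R}\|f(1+iu)\|_{p_1}^{\theta}.
\]
This is the three-lines theorem for Schatten norms; see \cite{Beigi13}.
\item[(F5)] If $I(A;B|E)_\rho=0$, then an isometry $E\to E_LE_RZ$ takes $\rho$ to
a state of the form $\sum_zP_z\,\rho^z_{AE_L}\otimes\rho^z_{BE_R}\otimes\ket z\bra z_Z$
\cite{HJPW04}.
\end{enumerate}

\subsection{The conditional norms}

The polar decomposition turns \eqref{eq:N} into
\begin{equation}
N_{A|E}(v)=\max_{c\neq0}\frac{\|cv\|_{AE}}{\|c\|_{1/s}},\label{eq:ratio}
\end{equation}
where $c$ ranges over operators on $E$. Throughout, $K$ denotes an operator of
the form $K_E\otimes\id_F+\id_E\otimes K_F$ with $K_E$ and $K_F$ Hermitian. The
filters are exactly the operators $e^K$.

\begin{lemma}\label{lem:norm}
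The function $N_{A|E}$ is a norm. It is unchanged by an isometry on any one of
the four systems, and it does not increase under a contraction on any one of
them. For $v\neq0$, the function $t\mapsto\ln N_{A|E}(e^{tK}v)$ is convex on
$\mathbb R$. The same statements hold for $N_{A|F}$, $N_{B|E}$, and $N_{B|F}$.
\end{lemma}

\begin{pf}
Since $p\geq1$, formula \eqref{eq:ratio} is a maximum of seminorms, and the one
with $c=\id$ is a norm. Isometries on $A$, $B$, or $F$ do not change Schmidt
coefficients. For an isometry $V$ on $E$, replacing $c$ by $|cV|$ shows that
$N_{A|E}(Vv)\leq N_{A|E}(v)$, and replacing $c$ by $VcV^\dagger$ shows the
reverse. After embedding its input and output in one space, a contraction is a
convex combination of unitaries, so it cannot increase the norm.

The map $z\mapsto e^{zK}v$ is entire. Its norm depends only on
$\operatorname{Re}z$, because $e^{iuK}$ is a product of local unitaries for real
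$u$. Applying the scalar three-lines theorem to each linear functional of dual
norm one gives the convexity.
\end{pf}

For a nonzero vector $\psi$, not necessarily normalized, define
\begin{equation}
Q_A(\psi)\equiv\inf_gN_{A|E}(g\psi)N_{A|F}(g^{-1}\psi),\qquad
Q_B(\psi)\equiv\inf_gN_{B|E}(g\psi)N_{B|F}(g^{-1}\psi).
\end{equation}
Both are homogeneous of degree two. For unit vectors they equal
$e^{sI_\alpha(A;B|E)}$ and $e^{sI_\alpha(B;A|E)}$, respectively.

\begin{lemma}\label{lem:iso}
The functions $Q_A$ and $Q_B$ are unchanged by an isometry on any one of the four
systems. In particular, Definition~\ref{def:main} does not depend on the
purification.
\end{lemma}

\begin{pf}
For $A$ and $B$ this follows from Lemma~\ref{lem:norm}. Let $V:E\to\hat E$ be an
isometry; the case of $F$ is the same. A positive definite $x$ on $E$ extends to
$VxV^\dagger+\id-VV^\dagger$ on $\hat E$, which gives $Q_A(V\psi)\leq Q_A(\psi)$.

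Conversely, let $\hat x$ be positive definite on $\hat E$. Write $\hat xV=Wx$,
with $W$ an isometry and $x$ positive definite on $E$. Then
\begin{equation}
W^\dagger\hat x^{-1}V=x^{-1}V^\dagger\hat x\,\hat x^{-1}V=x^{-1}.
\end{equation}
Hence the contraction $W^\dagger$ takes $(\hat x\otimes y)V\psi$ to
$(x\otimes y)\psi$, and it takes $(\hat x\otimes y)^{-1}V\psi$ to
$(x\otimes y)^{-1}\psi$. Lemma~\ref{lem:norm} gives $Q_A(\psi)\leq Q_A(V\psi)$.
The argument for $Q_B$ is identical.
\end{pf}

\begin{lemma}\label{lem:limit}
Suppose that $\psi^\epsilon\to\psi\neq0$ as $\epsilon\to0$, and that
$\Pi\psi^\epsilon=\psi$ for a fixed projector $\Pi$ on $B$. Then
$Q_A(\psi^\epsilon)\to Q_A(\psi)$ and $Q_B(\psi^\epsilon)\to Q_B(\psi)$.
\end{lemma}

\begin{pf}
The projector commutes with every filter, so Lemma~\ref{lem:norm} gives
$Q_A(\psi)\leq Q_A(\psi^\epsilon)$. As an infimum of continuous functions, $Q_A$
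is upper semicontinuous, so $\limsup Q_A(\psi^\epsilon)\leq Q_A(\psi)$. The same
holds for $Q_B$.
\end{pf}

Call $\psi$ \textit{regular} if $\psi_{AEF}$ is positive definite. Given any
$\psi$, enlarge $B$ to $B\oplus B_0$ and choose $\chi$ in $AB_0EF$ with
$\chi_{AEF}=\id$. Then
\begin{equation}
\psi^\epsilon\equiv\psi+\epsilon\chi\label{eq:perturb}
\end{equation}
is regular for $\epsilon>0$, and Lemma~\ref{lem:limit} applies to it.

\section{Monotonicity in the order and convergence to CQMI}

Here we prove part (i) of Theorem~\ref{thm:main}. In this section, a superscript
on a norm indicates the value of the parameter $s$.

Let $\psi$ be a unit vector, let $g$ be a filter, and let $0<\theta<1$. For a
full-rank state $\sigma_E$, regard $f(z)=\sigma^{sz}g^z\psi$ as a matrix from
$BF$ to $AE$. For real $u$,
\begin{equation}
\|f(iu)\|_2=1,\qquad
\|f(1+iu)\|_p=\|\sigma^sg^{iu}g\psi\|_p\leq N^{s}_{A|E}(g^{iu}g\psi)=N^s_{A|E}(g\psi).
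\end{equation}
Since $(1-\theta)/2+\theta/p=1/2+\theta s$, fact (F4) bounds the Schatten norm of
$f(\theta)$ that belongs to the parameter $\theta s$. Taking the supremum over
$\sigma$ gives $N^{\theta s}_{A|E}(g^\theta\psi)\leq N^s_{A|E}(g\psi)^\theta$.
The same argument applies to the second factor, so
\begin{equation}
\frac1{\theta s}\ln\Bigl[N^{\theta s}_{A|E}(g^\theta\psi)\,
N^{\theta s}_{A|F}(g^{-\theta}\psi)\Bigr]
\leq\frac1s\ln\Bigl[N^{s}_{A|E}(g\psi)\,N^{s}_{A|F}(g^{-1}\psi)\Bigr].\label{eq:interp}
\end{equation}
Taking the infimum over $g$ shows that $I_\alpha$ is non-decreasing in $s$, and
hence in $\alpha$.

By the Cauchy--Schwarz inequality, $\|g^\theta\psi\|\,\|g^{-\theta}\psi\|\geq1$.
Together with \eqref{eq:N} and (F1), this shows that the left side of
\eqref{eq:interp} is at least
\begin{equation}
H(A|E)_{g^\theta\psi}+H(A|F)_{g^{-\theta}\psi}.
\end{equation}
For fixed $g$, this expression tends to $I(A;B|E)$ as $\theta\to0$. The right
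side of \eqref{eq:interp} is therefore at least $I(A;B|E)$ for every filter.
Using $g=\id$ for an upper bound, we obtain
\begin{equation}
I(A;B|E)\leq I_\alpha(A;B|E)\leq H_\beta(A|E)+H_\beta(A|F).\label{eq:sandwich}
\end{equation}
By (F1), the right side tends to $I(A;B|E)$ as $\alpha\to1$. This proves (i).

\section{Additivity, symmetry, and data processing}

\subsection{The optimal conditioning state}

In this subsection, $\tilde v$ denotes the tilt of $v\neq0$ across $AE|BF$. Its
marginals on the two sides are
\begin{equation}
\tilde v_{AE}=v_{AE}^\beta/\|v\|_{AE}^p,\qquad
\tilde v_{BF}=v_{BF}^\beta/\|v\|_{AE}^p.
\end{equation}
Invertible operators on $E$ and $F$ preserve the Schmidt rank of $v$. Thus
$\|(a\otimes b)v\|_{AE}$ is a smooth function of invertible $a$ and $b$, even
when $p=1$. Along such a family, with powers taken on the support,
\begin{equation}
\frac{d}{dt}\tr(vv^\dagger)^\beta
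=p\operatorname{Re}\tr\bigl[(vv^\dagger)^{\beta-1}\dot vv^\dagger\bigr].
\end{equation}
It follows that, for arbitrary operators $X$ on $E$ and $Y$ on $F$,
\begin{equation}
\frac d{dt}\Big|_{t=0}\ln\|(e^{tX}\otimes e^{tY})v\|_{AE}
=\operatorname{Re}\tr[\tilde v_EX]+\operatorname{Re}\tr[\tilde v_FY].\label{eq:deriv}
\end{equation}

The first statement of the next lemma is a fixed-point condition of the type
found in \cite{HT16}.

\begin{lemma}\label{lem:sigma}
Let $w\neq0$, let $\sigma_E$ be a full-rank state, and put $v=\sigma^sw$. Then
$\sigma$ attains the maximum in $N_{A|E}(w)$ if and only if $\tilde v_E=\sigma$.
In that case, for every $K$,
\begin{align}
\frac d{dt}\Big|_{t=0}\ln\|\sigma^se^{tK}w\|_{AE}
&=\tr[\sigma K_E]+\tr[\tilde v_FK_F],\label{eq:grad}\\
\ln N_{A|E}(e^Kw)&\geq\ln\|v\|_{AE}+\tr[\sigma K_E]+\tr[\tilde v_FK_F].\label{eq:subgrad}
\end{align}
\end{lemma}

\begin{pf}
On states $\mu_E$, consider
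\begin{equation}
h(\mu)\equiv\|\mu^sw\|_{AE}^p
=\tr\bigl(w_{AE}^{1/2}\,\mu_E^{2s}\,w_{AE}^{1/2}\bigr)^\beta.\label{eq:h}
\end{equation}
The map $\mu\mapsto\mu^{2s}$ is operator concave because $2s\leq1$, and
$S\mapsto\tr S^\beta$ is increasing and concave. Hence $h$ is concave.

By \eqref{eq:deriv}, and by the same computation for the denominator, the
logarithm of the ratio in \eqref{eq:ratio} for the vector $w$ has derivative
$\operatorname{Re}\tr[(\tilde v_E-\sigma)X]$ along $c=e^{tX}\sigma^s$ at $t=0$.
If $\sigma$ is a maximizer, this vanishes for all $X$, so $\tilde v_E=\sigma$.
Conversely, if $\tilde v_E=\sigma$, then the ratio is stationary at $c=\sigma^s$.
The map $\mu\mapsto\mu^s$ is smooth near $\sigma$, so $h$ is stationary at
$\sigma$. By concavity, $\sigma$ is a maximizer.

Equation \eqref{eq:grad} is \eqref{eq:deriv} with $X=\sigma^sK_E\sigma^{-s}$ and
$Y=K_F$. The convex function $\ln N_{A|E}(e^{tK}w)$ lies above
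$\ln\|\sigma^se^{tK}w\|_{AE}$ and meets it at $t=0$. The derivative
\eqref{eq:grad} is therefore a subgradient of the convex function at $t=0$.
Evaluating at $t=1$ gives \eqref{eq:subgrad}.
\end{pf}

\subsection{Balancings}

\begin{definition}\label{def:bal}
A balancing of a nonzero vector $\psi$ consists of invertible operators $a_1,a_2$
on $E$ and $b_1,b_2$ on $F$, together with full-rank states $\sigma_E$ and
$\tau_F$, such that the following hold with $v_k=(a_k\otimes b_k)\psi$.
\begin{enumerate}
\item[(a)] $a_1a_2^\dagger=\sigma^s$ and $b_1b_2^\dagger=\tau^s$.
\item[(b)] The tilt of $v_1$ across $AE|BF$ has marginals $\sigma$ on $E$ and
$\tau$ on $F$.
\item[(c)] The tilt of $v_2$ across $AF|BE$ has marginals $\sigma$ on $E$ and
$\tau$ on $F$.
\end{enumerate}
Its value is $\|v_1\|_{AE}\|v_2\|_{AF}$.
\end{definition}

\begin{lemma}\label{lem:value}
The value of any balancing of $\psi$ equals both $Q_A(\psi)$ and $Q_B(\psi)$.
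\end{lemma}

\begin{pf}
Let $g_0=\sigma^{-s}a_1\otimes b_1$. By (a),
$(g_0^\dagger)^{-1}=a_2\otimes\tau^{-s}b_2$. Put
\begin{equation}
w_1\equiv g_0\psi=\sigma^{-s}v_1,\qquad
w_2\equiv(g_0^\dagger)^{-1}\psi=\tau^{-s}v_2.
\end{equation}
Apply Lemma~\ref{lem:sigma} to $w_1$, using (b). Apply it also to $w_2$ with $E$
and $F$ exchanged, using (c). For every $K$ we obtain
\begin{align}
\ln N_{A|E}(e^Kw_1)&\geq\ln\|v_1\|_{AE}+\tr[\sigma K_E]+\tr[\tau K_F],\\
\ln N_{A|F}(e^{-K}w_2)&\geq\ln\|v_2\|_{AF}-\tr[\sigma K_E]-\tr[\tau K_F],
\end{align}
with equality in both at $K=0$.

Now let $g$ be any filter. Take the polar decomposition $gg_0^{-1}=Ue^K$, in
which $U$ is a product of unitaries on $E$ and $F$. Then $g\psi=Ue^Kw_1$. Since
$g=g^\dagger$, we also have $g^{-1}\psi=Ue^{-K}w_2$. Adding the two inequalities
gives
\begin{equation}
N_{A|E}(g\psi)N_{A|F}(g^{-1}\psi)\geq\|v_1\|_{AE}\|v_2\|_{AF}.
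\end{equation}
The filter $g=(g_0^\dagger g_0)^{1/2}$ has $K=0$ and attains equality. Thus the
value equals $Q_A(\psi)$.

Taking adjoints shows that (a) is unchanged when the indices $1$ and $2$ are
exchanged. Exchanging $A$ and $B$ exchanges the cuts in (b) and (c). The same
data with the indices exchanged are therefore a balancing for the problem in
which $A$ and $B$ are exchanged, with the same value. Hence the value also equals
$Q_B(\psi)$.
\end{pf}

\begin{lemma}\label{lem:exist}
Every regular vector has a balancing.
\end{lemma}

\begin{pf}
Let $\psi$ be regular. Since $\psi_{EF}$ is positive definite and all norms are
equivalent, there is a constant $c_0>0$ such that every filter $g=x\otimes y$
satisfies
\begin{equation}
N_{A|E}(g\psi)N_{A|F}(g^{-1}\psi)\geq
c_0\,\|x\|_\infty\|x^{-1}\|_\infty\|y\|_\infty\|y^{-1}\|_\infty.
\end{equation}
The left side is unchanged when $x$ or $y$ is rescaled, so we may assume that
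$\|x\|_\infty=\|y\|_\infty=1$. Its sublevel sets are then compact, and a
minimizer $g=x\otimes y$ exists. Put $w_1=g\psi$ and $w_2=g^{-1}\psi$. Both
vectors are regular.

We claim that the function $h$ in \eqref{eq:h}, for $w=w_1$, has a unique
maximizer and that this maximizer has full rank. Write $h(\mu)=\tr S(\mu)^\beta$.
The map $S$ is operator concave, and it is injective because $w_{AE}$ is positive
definite. Since $\tr S^\beta$ is strictly concave in $S$, the function $h$ is
strictly concave. This gives uniqueness. If $\mu$ is singular, then so is
$S(\mu)$, while $S(\pi_E)\geq c_1\id$ for some $c_1>0$. Therefore
\begin{equation}
h\bigl((1-t)\mu+t\pi_E\bigr)\geq\tr\bigl((1-t)S(\mu)+tc_1\id\bigr)^\beta
\geq(1-t)^\beta h(\mu)+(tc_1)^\beta.
\end{equation}
Because $\beta<1$, this exceeds $h(\mu)$ for small $t>0$. The claim follows.

Call the maximizer $\sigma$. In the same way, $N_{A|F}(w_2)$ has a unique
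maximizer $\tau$, which has full rank. Let $v_1=\sigma^sw_1$ and $v_2=\tau^sw_2$.
By Lemma~\ref{lem:sigma}, the tilt of $v_1$ across $AE|BF$ has marginal $\sigma$
on $E$, and the tilt of $v_2$ across $AF|BE$ has marginal $\tau$ on $F$. Let
$\tau'$ be the $F$ marginal of the first tilt, and let $\sigma'$ be the $E$
marginal of the second.

The maximizers are unique, and the maximized functions are smooth near them. By
the envelope theorem, the two maxima can be differentiated with $\sigma$ and
$\tau$ held fixed. Equation \eqref{eq:grad} then gives
\begin{equation}
\frac d{dt}\Big|_{t=0}\ln\bigl[N_{A|E}(e^{tK}w_1)N_{A|F}(e^{-tK}w_2)\bigr]
=\tr[(\sigma-\sigma')K_E]+\tr[(\tau'-\tau)K_F].
\end{equation}
By local unitary invariance, the product in brackets is the objective function at
the filter $(ge^{2tK}g)^{1/2}$. It is therefore minimal at $t=0$, and the
derivative vanishes for every $K$. Hence $\sigma'=\sigma$ and $\tau'=\tau$. The
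choice
\begin{equation}
a_1=\sigma^sx,\qquad a_2=x^{-1},\qquad b_1=y,\qquad b_2=\tau^sy^{-1}
\end{equation}
now satisfies (a), (b), and (c).
\end{pf}

\subsection{Proof of parts (ii)--(iv) of Theorem~\ref{thm:main}}

We start with additivity. Let $\psi$ and $\psi'$ be regular, and choose a
balancing of each. The tilt of a tensor product is the tensor product of the
tilts, and Schatten norms are multiplicative. The tensor product of the two
balancings is thus a balancing of $\psi\otimes\psi'$, and its value is the
product of their values. Lemma~\ref{lem:value} gives
\begin{equation}
Q_A(\psi\otimes\psi')=Q_A(\psi)\,Q_A(\psi').
\end{equation}
For general vectors, perturb both as in \eqref{eq:perturb}. Lemma~\ref{lem:limit}
applies to each factor, and it applies to their tensor product with the projector
$\Pi\otimes\Pi'$ on $BB'$. Taking the limit proves (ii).

Lemmas~\ref{lem:value} and \ref{lem:exist} give $Q_A(\psi)=Q_B(\psi)$ for regular
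$\psi$, and Lemma~\ref{lem:limit} extends this equality to all $\psi$. This is
the symmetry in (iii). The duality in (iii) follows from the substitution
$g\mapsto g^{-1}$ in \eqref{eq:def}.

For (iv), let $\psi$ be a pure state on $ABGEF$, and compare the cases in which
$G$ is grouped with $B$ and with $E$. The norm $N_{A|F}$ is the same in both
cases. By (F2), $N_{A|EG}(v)\leq N_{A|E}(v)$ for every vector $v$. Every filter
for $E$ and $F$ is also a filter for $EG$ and $F$. Therefore
\begin{equation}
I_\alpha(A;B|EG)\leq I_\alpha(A;BG|E).\label{eq:move}
\end{equation}
Using \eqref{eq:move} with $F$ in place of $E$, and using duality twice, we find
\begin{equation}
I_\alpha(A;B|E)=I_\alpha(A;B|FG)\leq I_\alpha(A;BG|F)=I_\alpha(A;BG|E).
\end{equation}
Thus discarding part of Bob's system cannot increase $I_\alpha$. Every channel is
an isometry followed by a partial trace, so data processing holds on $B$. By
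symmetry, it also holds on $A$, as does the analogue of \eqref{eq:move}. This
proves (iv).

\section{Classical conditioning, classical states, and Markov chains}

\subsection{Proof of part (v)}

We may assume that every $P_z$ is positive. Let $\psi^z$ purify $P_z\rho^z$ on a
common space $ABEF$. Then
$\psi=\sum_z\psi^z\otimes\ket z_Z\ket z_{Z'}$ purifies $\rho$, with $Z$ grouped
with $E$ and $Z'$ grouped with $F$. By homogeneity, the claim is that
\begin{equation}
Q_A(\psi)=\sum_zQ_A(\psi^z).
\end{equation}
By Lemma~\ref{lem:limit}, it suffices to prove this when every $\psi^z$ is
regular.

Put $Q_z=Q_A(\psi^z)$, $Q=\sum_zQ_z$, and $r_z=Q_z/Q$. Choose a balancing of each
$\psi^z$. Multiplying $a_1^z$ by a positive number and dividing $a_2^z$ by the
same number, we can arrange that $\|v_1^z\|_{AE}=\|v_2^z\|_{AF}=\sqrt{Q_z}$.
Define
\begin{equation}
a_k=\bigoplus_zr_z^{s/2}a_k^z,\qquad b_k=\bigoplus_zr_z^{s/2}b_k^z,\qquad
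\sigma=\bigoplus_zr_z\sigma^z,\qquad\tau=\bigoplus_zr_z\tau^z.
\end{equation}
Condition (a) of Definition~\ref{def:bal} holds. The vector $v_k$ is block
diagonal across its cut, with blocks $r_z^sv_k^z$. Since $(s+1/2)p=1$, the $p$th
power of the Schatten norm of block $z$ is
\begin{equation}
\bigl(r_z^s\sqrt{Q_z}\bigr)^p=r_z\,Q^{p/2}.
\end{equation}
The tilt of $v_k$ therefore gives weight $r_z$ to block $z$, so (b) and (c) hold.
Both Schatten norms equal $\sqrt Q$, and Lemma~\ref{lem:value} gives
$Q_A(\psi)=Q$.

\subsection{Proof of part (vi)}

First let $Z$ be trivial. Discard letters of zero marginal probability, and let
$q_X$ and $q_Y$ minimize
\begin{equation}
W\equiv\sum_{x,y}P(x,y)^\alpha\bigl[q_X(x)q_Y(y)\bigr]^{1-\alpha}.
\end{equation}
The sum diverges at the boundary, so the minimizers have full support. Define the
distribution $R\equiv P^\alpha(q_Xq_Y)^{1-\alpha}/W$. The Lagrange conditions
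state that $R_X=q_X$ and $R_Y=q_Y$.

Take $E$ trivial and $\psi=\sum\sqrt{P(x,y)}\ket x_A\ket y_B\ket{xy}_F$, with $F$
spanned by the support of $P$. Let $a_1=a_2=1$. Let $\tau$, $b_1$, and $b_2$ be
the diagonal operators on $F$ with entries
\begin{equation}
\tau=R,\qquad b_1=q_X^s\sqrt{R/P},\qquad b_2=W^{1/\alpha}\,q_Y^s\sqrt{R/P}.
\end{equation}
Since $R^{1-s}=R^{1/\alpha}=P\,(q_Xq_Y)^{-s}\,W^{-1/\alpha}$, we have
$b_1b_2=\tau^s$.

Across $A|BF$, the vector $v_1=b_1\psi$ has Schmidt coefficients
$q_X(x)^{s+1/2}=q_X(x)^{1/p}$. Its Schatten norm is one, and its tilt is
$\sum\sqrt{R(x,y)}\ket x\ket y\ket{xy}$. Across $B|AF$, the vector $v_2=b_2\psi$
has the same tilt and has Schatten norm $W^{1/\alpha}$. This tilt has marginal
$\tau$ on $F$, so we have a balancing. Lemma~\ref{lem:value} gives
\begin{equation}
I_\alpha(X;Y)=\frac{\ln W}{\alpha-1}=\min_{q_X,q_Y}D_\alpha(P\,\|\,q_Xq_Y).
\end{equation}

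For general $Z$, let $J_z$ be this minimum for $P_{XY|Z=z}$. Minimizing first
over $q_{X|Z}$ and $q_{Y|Z}$, and then over $q_Z$ by H\"older's inequality, gives
\begin{equation}
\min_qD_\alpha(P\,\|\,q_Zq_{X|Z}q_{Y|Z})
=\min_{q_Z}\frac1{\alpha-1}\ln\sum_zP_Z(z)^\alpha q_Z(z)^{1-\alpha}e^{(\alpha-1)J_z}
=\frac1s\ln\sum_zP_Z(z)\,e^{sJ_z}.
\end{equation}
By (v), the last expression equals $I_\alpha(X;Y|Z)$.

\subsection{Proof of part (vii)}

The bounds follow from \eqref{eq:sandwich}, strong subadditivity, (F1), and
symmetry. In particular, $I_\alpha$ vanishes when $A$ or $B$ is one-dimensional.
If $I_\alpha(A;B|E)=0$, then \eqref{eq:sandwich} gives $I(A;B|E)=0$.

Conversely, suppose that $I(A;B|E)=0$, and use the decomposition in (F5). Each
state $\rho^z_{AE_L}\otimes\rho^z_{BE_R}$ is the product of a state with trivial
$B$ and a state with trivial $A$. Its value is zero by additivity, and (v) then
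gives $I_\alpha(A;B|E)=0$.

If $\rho_{AB}$ is pure, then $\rho_{ABE}=\rho_{AB}\otimes\rho_E$, and the second
factor contributes zero. For the first factor, $E$ and $F$ can be taken trivial,
so \eqref{eq:def} equals $2H_\beta(A)$. This completes the proof of
Theorem~\ref{thm:main}.

\section{Converse for the conditional one-time pad with two-way communication}
\label{sec:pad}

\subsection{Monotonicity along a protocol}

Steps of the first two kinds do not increase $I_\alpha$, by (iii) and (iv). For a
step of the third kind, the speaker makes a copy $Z$ of the classical value and
exposes it, which again does not increase $I_\alpha$. Given $Z=z$, handing the
listener a copy only appends the fixed pure state $\ket z$. By (v) and
Lemma~\ref{lem:iso}, this leaves $I_\alpha$ unchanged.

Drawing the message is a local channel, and so is discarding all of Alice's
systems except $\hat M$ at the end. Additivity therefore gives
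\begin{equation}
I_\alpha(\hat M;B'|E')_\omega\leq nI_\alpha(A;B|E)_\rho.\label{eq:protocol}
\end{equation}
It remains to bound the left side from below.

\subsection{Tests for secrecy and reliability}

\begin{lemma}\label{lem:test}
Let $T$ be an operator on $ABF$ with $0\leq T\leq\id$ and
$\tr_AT\leq\lambda\id_{BF}$. Then every vector $v$ in $ABEF$ satisfies
$\|T^{1/2}v\|\leq\lambda^sN_{A|E}(v)$.
\end{lemma}

\begin{pf}
We may assume that $\|v\|=1$. Let $\gamma=1/(1-2s)\in(1,\infty]$, so that
$1/\beta+1/\gamma=2$ and $1-1/\gamma=2s$. For every state $\mu_{BF}$ we have
$\tr[T(\id_A\otimes\mu)]\leq\lambda$. Apply (F2) to the measurement $\{T,\id-T\}$
and keep only the first outcome. This gives
\begin{equation}
D_\gamma(v_{ABF}\|\id_A\otimes\mu)\geq\frac1{2s}\ln\bra vT\ket v-\ln\lambda.
\end{equation}
By (F3), the minimum of the left side over $\mu$ is $H_\beta(A|E)_v$. The claim
follows from \eqref{eq:N}.
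\end{pf}

Let $\Omega$ be a purification of $\omega$ on $\hat MB'E'F'$. We construct one
test for each requirement.

For secrecy, note that $\pi_{\hat M}\otimes\kappa_{E'}$ has a purification
$\Phi_{\hat MM'}\otimes\xi_{E'R}$, where $\Phi$ is maximally entangled. Take $F'$
large enough. By \eqref{eq:secret} and Uhlmann's theorem, we can identify $B'F'$
with $M'R$ so that $\Omega$ has squared overlap at least $1-\delta$ with this
purification. The projector $T_1=\ket\Phi\bra\Phi\otimes\id_R$ acts on
$\hat MB'F'$ and satisfies
\begin{equation}
\|T_1^{1/2}\Omega\|^2\geq1-\delta,\qquad\tr_{\hat M}T_1=\id/M.
\end{equation}

For reliability, let $\{\Lambda^m\}$ be Bob's measurement. The operator
$T_2=\sum_m\ket m\bra m\otimes\Lambda^m$ acts on $\hat MB'E'$ and satisfies
\begin{equation}
\|T_2^{1/2}\Omega\|^2\geq1-\varepsilon,\qquad\tr_{\hat M}T_2=\id.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:pad}}

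Let $g$ be any filter on $E'F'$. Multiplying $g$ by a positive number does not
change the product in \eqref{eq:def}, so we may assume that
\begin{equation}
M^{-s}N_{\hat M|E'}(g\Omega)=N_{\hat M|F'}(g^{-1}\Omega)\equiv\nu.
\end{equation}
Split $\Omega=u_1+u_2$, where
\begin{equation}
u_1\equiv(g+g^{-1})^{-1}g\,\Omega,\qquad u_2\equiv(g+g^{-1})^{-1}g^{-1}\Omega.
\end{equation}
The two operators applied to $\Omega$ are positive and sum to the identity. Hence
$\|u_1\|^2+\|u_2\|^2\leq1$.

The Fourier transform of the hyperbolic secant gives
\begin{equation}
(g+g^{-1})^{-1}=\int_{\mathbb R}\frac{g^{it}}{4\cosh(\pi t/2)}\,dt.
\end{equation}
The weight has total mass $1/2$, and each $g^{it}$ is a product of local
unitaries. By Lemma~\ref{lem:norm},
\begin{equation}
N_{\hat M|E'}(u_1)\leq\tfrac12N_{\hat M|E'}(g\Omega),\qquad
N_{\hat M|F'}(u_2)\leq\tfrac12N_{\hat M|F'}(g^{-1}\Omega).
\end{equation}
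Apply Lemma~\ref{lem:test} to $T_1$, and to $T_2$ with $E'$ and $F'$ exchanged.
It gives $\|T_k^{1/2}u_k\|\leq\nu/2$ for $k=1,2$. Consequently,
\begin{equation}
\sqrt{1-\delta}\leq\|u_2\|+\nu/2,\qquad\sqrt{1-\varepsilon}\leq\|u_1\|+\nu/2.
\end{equation}

Put $\eta=1-\varepsilon-\delta\in(0,1]$. The triangle inequality in $\mathbb R^2$
yields $\sqrt{1+\eta}\leq1+\nu/\sqrt2$. Since $\sqrt{1+\eta}-1\geq(\sqrt2-1)\eta$
on this interval, we obtain $\nu^2\geq2(\sqrt2-1)^2\eta^2\geq\eta^2/3$. Thus
\begin{equation}
N_{\hat M|E'}(g\Omega)\,N_{\hat M|F'}(g^{-1}\Omega)=M^s\nu^2\geq M^s\eta^2/3.
\end{equation}
Taking the infimum over $g$ and using \eqref{eq:protocol} proves the theorem.

\section{R\'enyi squashed entanglement}

Here we prove Corollary~\ref{cor:sq}. Given an extension of the input, run the
LOCC protocol and append a copy of every announcement to $E$. The result is an
extension of the output. By the argument that led to \eqref{eq:protocol}, its
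value of $I_\alpha$ is no larger than the initial one. This proves monotonicity.

Subadditivity follows from (ii) by using product extensions, and the value on
pure states follows from (vii). By (i), the limit $\alpha\to1$ is an infimum over
$\alpha$. It therefore commutes with the infimum over extensions, and $E_\alpha$
decreases to the squashed entanglement.

A separable state has an extension with zero CQMI, so (vii) gives $E_\alpha=0$.
An entangled state has positive squashed entanglement \cite{BCY11}, so it has
$E_\alpha>0$.

\section{Discarding a single qubit}

The next proposition applies to $I_\alpha$, by Theorem~\ref{thm:main},
\eqref{eq:sandwich}, and (F1).

\begin{proposition}\label{prop:lock}
Let $J(A;B|E)$ be defined on all finite-dimensional states. Suppose that it does
not increase under channels on $A$, that it obeys the rule in
Theorem~\ref{thm:main}(v) for some $s>0$, and that every pure state on $ABEF$
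satisfies
\[
I(A;B|E)\leq J(A;B|E)=J(A;B|F)\leq H_{1/2}(A|E)+H_{1/2}(A|F).
\]
Then there is no constant $C$ such that $J(AG;B|E)\leq J(A;B|E)+C$ for all states
in which $G$ is a qubit.
\end{proposition}

\begin{pf}
Let $d$ be a power of two, let $(\Theta_{ab})$ be a $d\times d$ Hadamard matrix
with entries $\pm1$, and let $\zeta=e^{i\pi/3}$. Let $E$ and $F$ be copies of
$(\mathbb C^6)^{\otimes d}$, with maximally entangled vector $\Phi$. Let $X_a$ be
the cyclic shift on factor $a$. Let $Y_b$ act on each factor $a$ as the clock
operator raised to the power $\Theta_{ab}$, so that
$Y_bX_a=\zeta^{\Theta_{ab}}X_aY_b$. For an integer $j$, define the unit vector
\begin{equation}
\psi_j\equiv\frac1d\sum_{a,b}\zeta^{j\Theta_{ab}}\ket a_A\ket b_B\,
(X_aY_b\otimes\id)\Phi.
\end{equation}
Its marginals on $E$ and $F$ are maximally mixed.

A controlled unitary on $AE$ removes $X_a$, and a controlled unitary on $BF$
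removes $Y_b$. The Schmidt spectrum across $AE|BF$ is therefore that of $\Phi$
tensored with that of the matrix $t_j\equiv(\zeta^{j\Theta_{ab}}/d)$. Across
$BE|AF$, the same argument applies after commuting $X_a$ and $Y_b$, and it gives
$t_{j-1}$ in place of $t_j$.

The matrix $t_0$ has rank one. Hence $(\psi_0)_{AE}=\Pi/|E|$ for a projector
$\Pi$ with $\tr_A\Pi=\id$. H\"older's inequality then gives
\begin{equation}
e^{H_{1/2}(A|E)_{\psi_0}}=\max_\sigma\|\sigma^{1/2}\Pi\,\psi_0\|_1^2
\leq\max_\sigma\tr[\sigma\Pi]=1.
\end{equation}
In the same way, $H_{1/2}(A|F)_{\psi_1}\leq0$. In each case the other conditional
entropy is at most $\ln d$. Thus $J\leq\ln d$ for both $\psi_0$ and $\psi_1$.

Since $1-\zeta^{\pm1}=\zeta^{\mp1}$, we have $\psi_0-\psi_1=\psi_{-1}$. Each of
$t_{-1}$ and $t_{-2}$ is a rank-one perturbation of $-i\sqrt3\,\Theta/(2d)$. By
interlacing, each has at least $d-2$ squared singular values equal to $3/(4d)$.
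It follows from \eqref{eq:Aform} that
\begin{equation}
I(A;B|E)_{\psi_{-1}}\geq\tfrac32\bigl(1-\tfrac2d\bigr)\ln d.\label{eq:large}
\end{equation}

Suppose that $C$ exists. Moving a qubit from $F$ to $A$ then raises $J$ by at
most $C$, and by duality the same holds for a move from $E$ to $A$. Also by
duality and data processing, moving a system from $A$ to $E$ cannot raise $J$.
Consider
\begin{equation}
\bigl(\psi_0\otimes\ket{00}_{ZZ'}+\psi_1\otimes\ket{11}_{ZZ'}\bigr)/\sqrt2,
\end{equation}
with $Z$ grouped with $E$ and $Z'$ grouped with $F$. By the rule in (v), this
state has $J\leq\ln d$. Move both qubits to Alice, let her measure them in the
Bell basis, and move the outcome to $E$. The resulting state has
$J\leq\ln d+2C$.

The outcome $(\ket{00}-\ket{11})/\sqrt2$ has probability $1/4$ and leaves the
state $\psi_{-1}$. Using the rule in (v) once more, we obtain
\begin{equation}
I(A;B|E)_{\psi_{-1}}\leq J(A;B|E)_{\psi_{-1}}\leq\ln d+2C+s^{-1}\ln4.
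\end{equation}
This contradicts \eqref{eq:large} for large $d$.
\end{pf}

\end{document}
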